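\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ex}{exit}
\DeclareMathOperator{\en}{entry}

\title{On Bounded-Error Nearest Neighbor Representations of Symmetric Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor representation computes a Boolean function by returning the label of the stored vector (\textit{anchor}) closest to the input. Kilic, Sima, and Bruck showed that a symmetric function with $I$ intervals has an exact representation with $I$ anchors. They also showed that no fewer suffice for \textit{periodic} functions, whose intervals have equal lengths. We ask how far this number can be lowered if the anchors are random and every input may be misclassified with probability $\eps$. For periodic functions, we construct representations with $O(\sqrt{I\log(1/\eps)})$ anchors and prove that this is optimal up to a factor $O(\log I)$ for $2^{-I}\le\eps\le 1/3$. Our main result is that no symmetric function allows a much larger saving: for fixed $\eps<1/2$, every non-constant $n$-input symmetric function needs $\Omega(\sqrt{I/(\log I\log n)})$ anchors. For fixed $\eps<1/2$, almost all symmetric functions still need $\Omega(n/\log^2 n)$ anchors.
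\end{abstract}

\section{Introduction}

An associative memory stores a few labeled vectors and answers a query with the label of the most similar one. Hajnal, Liu, and Tur\'an \cite{HLT} studied how many vectors are needed to compute a Boolean function in this way. Kilic, Sima, and Bruck \cite{KSB} developed the theory for symmetric functions. Both works require a correct answer on every input. Here we study what can be gained by tolerating a small probability of error on each input.

\begin{definition}
An \textup{anchor set} is a finite subset of $\mathbb{R}^n$ whose elements, the \textup{anchors}, are labeled $0$ or $1$. It is \textup{correct} for a Boolean function $f$ at $X\in\{0,1\}^n$ if all anchors at minimum Euclidean distance from $X$ have the label $f(X)$. The \textup{Nearest Neighbor (NN) complexity} $NN(f)$ is the least size of an anchor set that is correct at every $X$.
\end{definition}

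The \textit{resolution} of a rational anchor set is the largest bit length of a numerator or denominator of its entries. We write $|X|$ for the number of $1$s in $X$ and call $\{X:|X|=t\}$ \textit{layer} $t$. Logarithms written $\log$ have base $2$.

\begin{definition}
A function $f$ is \textup{symmetric} if it is constant on each layer. A \textup{transition} of $f$ is an integer $t$ such that $f$ differs on layers $t$ and $t+1$. An \textup{interval} is a maximal run of consecutive layers with the same value, and $I(f)$ is the number of intervals. The function is \textup{periodic} if all of its intervals have the same length $T$.
\end{definition}

Thus $f$ has $I(f)-1$ transitions, and PARITY is periodic with $T=1$.

\begin{theorem}[\cite{KSB}]
\label{th:ksb}
Every symmetric function satisfies $NN(f)\le I(f)$. Equality holds for periodic functions.
\end{theorem}

It is conjectured in \cite{KSB} that equality holds for all symmetric functions. That conjecture concerns exact representations, and we do not settle it.

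\subsection{NN Representations with Errors}

Error under the uniform distribution is a weak measure for symmetric functions, because it ignores all but $O(\sqrt n)$ layers. We use the worst-case notion from randomized computation.

\begin{definition}
Let $0\le\eps<1/2$. An \textup{$\eps$-representation} of $f$ of size $m$ is a probability distribution on anchor sets with at most $m$ anchors such that, for every $X$, the anchor set is correct at $X$ with probability at least $1-\eps$. The least such $m$ is denoted by $NN_\eps(f)$.
\end{definition}

For symmetric $f$ there is also a deterministic notion: one anchor set that is correct on a $1-\eps$ fraction of \textit{every} layer. Permuting its coordinates at random gives an $\eps$-representation. Our construction is of this deterministic kind, while our lower bounds hold for all $\eps$-representations. Hence all of our bounds apply to both notions.

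\subsection{Related Work}

Later work on NN representations includes connections to circuits and min-plus threshold functions \cite{DPR}, counting and covering bounds \cite{Anthony}, and the effect of changing a few values of a function \cite{Redina}. We are not aware of earlier bounds on $NN_\eps(f)$ in terms of $I(f)$ for $\eps>0$, apart from the upper bound in Theorem \ref{th:ksb}.

The nearest analogy is with polynomials. Aspnes, Beigel, Furst, and Rudich \cite{ABFR} showed that degree $\Theta(\sqrt n)$ is necessary and sufficient for a polynomial to agree in sign with PARITY on most inputs. Alman and Williams \cite{AW} showed that \textit{every} symmetric function has probabilistic degree $O(\sqrt{n\log(1/\eps)})$. We find a square root of the same form for periodic functions, but we also show that it does not extend to typical symmetric functions.

Our lower bounds build on Kane's theorem on the average sensitivity of an intersection of halfspaces \cite{Kane}. That theorem, and the related Littlewood--Offord inequality of O'Donnell, Servedio, and Tan \cite{OST}, concern the uniform distribution on the cube. We need estimates on an arbitrary set of layers, which may be sparse and unevenly spaced.

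\subsection{Contributions and Organization}

Write $I=I(f)\ge2$. We prove the following.

\begin{itemize}
\item Every periodic function has $NN_\eps(f)=O(\sqrt{I\log(1/\eps)})$ for $0<\eps<1/2$, with resolution $O(\log n)$.
\item For fixed $\eps<1/2$, every symmetric function has $NN_\eps(f)=\Omega(\sqrt{I/(\log I\log n)})$. It also has $NN_\eps(f)=\Omega(I^{1/3}/\log^{1/6}I)$, regardless of $n$.
\item For periodic functions and $2^{-I}\le\eps\le1/3$, the construction is optimal up to a factor $O(\log I)$. For fixed $\eps$, the factor is $O(\sqrt{\log I})$.
\item For fixed $\eps<1/2$, almost every symmetric function has $NN_\eps(f)=\Omega(n/\log^2n)$.
\end{itemize}

Section \ref{sec:upper} contains the construction, and Section \ref{sec:lower} contains the general lower bound. Section \ref{sec:further} treats small errors and typical functions. All proofs are in the Appendix. Throughout, $n\ge2$, $\delta=1-2\eps$, and the constants in the formal statements are absolute.

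\section{The Upper Bound for Periodic Symmetric Functions}
\label{sec:upper}

\begin{theorem}
\label{th:upper}
Let $f$ be a periodic symmetric function and let $0<\eps<1/2$. Then
\[
NN_\eps(f)\le 2\sqrt{I(f)\ln(2/\eps)}+6 .
\]
The bound is achieved by a single anchor set of resolution $O(\log n)$ that is correct on a $1-\eps$ fraction of every layer.
\end{theorem}

For example, a periodic function with $10^6$ intervals needs $10^6$ anchors to be represented exactly. With $1\%$ error on each layer, $4609$ anchors suffice.

The value of $f$ depends only on $|X|$ modulo $2T$. We may therefore give the weight $1-2T$, instead of $1$, to about a $1/(2T)$ fraction of the inputs. The weighted sum still determines $f$, and it now has mean close to zero on all layers at once. Anchors are needed only near that mean. For PARITY, this is the familiar device of complementing random inputs.

The optimal construction of \cite{KSB} uses anchors with unequal entries, even though the function is symmetric. When errors are allowed, this asymmetry accounts for the whole quadratic saving.

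\begin{proposition}
\label{prop:diagonal}
If every anchor in an $\eps$-representation of a symmetric function $f$ is a multiple of the all-one vector, then its size is at least $\delta(I(f)-1)+1$.
\end{proposition}

\section{Lower Bounds for All Symmetric Functions}
\label{sec:lower}

The construction relies on arithmetic structure in the set of transitions. Our main theorem shows that no other structure does substantially better.

\begin{theorem}
\label{th:lower}
Let $f$ be an $n$-input symmetric function with $I\ge2$ intervals, and let $0\le\eps<1/2$. Then
\[
NN_\eps(f)=\Omega\left(\delta\sqrt{\frac{I}{\log I\,\log n}}\right)
\qquad\text{and}\qquad
NN_\eps(f)=\Omega\left(\frac{(\delta^2I)^{1/3}}{\log^{1/6}I}\right).
\]
\end{theorem}

An \textit{$m$-polytope} is a subset of the Boolean cube defined by at most $m$ inequalities $w\cdot X\le\theta$. The entries of $w$ are the \textit{weights} of the inequality. Given at most $m$ anchors, assign each input to its nearest anchor, breaking ties by a fixed order. The set $K_a$ of inputs assigned to $a$ is an $m$-polytope, which we call the \textit{cell} of $a$.

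Choose $X$ uniformly in layer $t$, and choose $j$ uniformly among the coordinates where $X$ is $0$. With $e_j$ the $j$th unit vector, put
\[
\ex_t(K)=\Pr[X\in K,\ X+e_j\notin K].
\]
The vector $X+e_j$ is uniform in layer $t+1$. If $t$ is a transition and both vectors are classified correctly, then they lie in different cells. Thus every $\eps$-representation satisfies
\begin{equation}
\label{eq:need}
\E\sum_a\ex_t(K_a)\ge\delta\qquad\text{for every transition }t,
\end{equation}
where the expectation is over the anchor set.

We bound the exits from a polytope in two ways, according to the signs of its weights. First, a path that turns $0$s into $1$s can return to a polytope only through a negative weight. If there are few of these, then the \textit{total} number of exits is small.

\begin{lemma}
\label{lem:few}
Let $K$ be an $m$-polytope in which each inequality has at most $\rho n$ negative weights. For integers $0\le u\le v\le(n-1)/2$,
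\[
\sum_{t=u}^{v}\ex_t(K)\le 2+\sum_{t=u}^{v}\sqrt{\frac{8\rho\ln(m+1)}{t+1}} .
\]
\end{lemma}

Second, many negative weights make the weighted sums fluctuate within a layer. Then the exits cannot concentrate on any \textit{single} layer.

\begin{lemma}
\label{lem:many}
Let $m\ge2$, and let $g,k$ be positive integers with $gk\le t\le(n-1)/2$. Let $K$ be an $m$-polytope in which each inequality has at least $n/g$ negative weights. Then
\[
\ex_t(K)\le64\sqrt{\frac{\ln(m+1)}{k}} .
\]
\end{lemma}

Every cell is the intersection of one polytope of each kind. This limits the number of transitions in any range of layers.

\begin{proposition}
\label{prop:window}
Suppose that a symmetric function $f$ has an $\eps$-representation of size $m\ge2$. For integers $1\le u\le v\le(n-1)/2$, the number of transitions of $f$ in $[u,v]$ is at most
\[
\frac{4m}{\delta}+2^{15}\,\frac{m^2\ln(m+1)}{\delta^2}\cdot\frac{v-u+1}{u}.
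\]
\end{proposition}

The first bound in Theorem \ref{th:lower} follows by summing over dyadic ranges. For periodic functions, one range is enough.

\begin{corollary}
\label{cor:periodic}
A periodic function with $I\ge2$ intervals has $NN_\eps(f)=\Omega(\delta\sqrt{I/\log I})$.
\end{corollary}

Proposition \ref{prop:window} also gives explicit functions for which a fixed error probability saves at most a constant factor.

\begin{corollary}
\label{cor:narrow}
Let $f$ be symmetric with $I\ge2$ intervals. Suppose that its transitions lie among $s$ consecutive integers in $[n/4,(n-1)/2]$, where $sI\log I\le n$. Then $NN_\eps(f)=\Omega(\delta^2I)$.
\end{corollary}

\section{Small Errors and Typical Symmetric Functions}
\label{sec:further}

We next show that the dependence on $\eps$ in Theorem \ref{th:upper} is nearly optimal.

\begin{theorem}
\label{th:small}
Let $f$ be periodic with $I\ge2$ intervals, and let $2^{-I}\le\eps\le1/3$. Then
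\[
NN_\eps(f)=\Omega\left(\frac{\sqrt{I\log(1/\eps)}}{\log\big(2I/\log(1/\eps)\big)}\right).
\]
\end{theorem}

By Theorems \ref{th:upper} and \ref{th:small}, a periodic function has an $\eps$-representation of size $o(I)$, for $\eps\le1/3$, exactly when $\log(1/\eps)=o(I)$. So the linear lower bound of Theorem \ref{th:ksb} survives exponentially small errors and no larger ones.

As in the exact lower bound of \cite{KSB}, we move the inputs in blocks of length $T$, which turns $f$ into PARITY. The nearest anchors are those maximizing $2a\cdot X-\|a\|^2$, so they become labeled affine functions of the blocks. We say that such functions are correct at a point if all maximizers there have the right label.

\begin{lemma}
\label{lem:product}
Let $m,d,\kappa$ be positive integers and put $q=\lceil m/\kappa\rceil$. Suppose that $\lfloor d/\kappa\rfloor\ge32q^2\ln(q+1)$. Then any $m$ labeled affine functions are incorrect for \textup{PARITY} on at least an $(8q)^{-\kappa}$ fraction of $\{0,1\}^d$.
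\end{lemma}

Finally, a quadratic saving is exceptional. A uniformly random symmetric function typically has about $n/2$ intervals, and errors reduce the number of anchors from this value by at most a polylogarithmic factor.

\begin{theorem}
\label{th:random}
Fix $0\le\eps<1/2$. As $n\to\infty$, all but an $e^{-\Omega(\delta^2n)}$ fraction of the $n$-input symmetric functions have $NN_\eps(f)=\Omega(\delta^2n/\log^2n)$.
\end{theorem}

The proof combines two known ideas: the embedding of an arbitrary function into a symmetric one \cite{SRK,KSB}, and the counting of sign patterns \cite{HLT,Anthony}.

\section{Concluding Remarks}

For a fixed error probability $0<\eps<1/2$, the bound $I(f)$ can be improved to $O(\sqrt{I(f)})$ on the very class for which it is known from \cite{KSB} to be exact. Up to logarithmic factors in $n$, no symmetric function allows a greater improvement, and almost all of them allow none.

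We do not know whether the logarithmic factors are needed. In particular, it is open whether $NN_{1/3}(f)=\Omega(\sqrt{I(f)})$ for every symmetric $f$, and whether a random symmetric function has $NN_{1/3}(f)=\Omega(n)$.

\appendix

\subsection{Standard Tools}

We identify a binary vector with its support and write $w(S)=\sum_{j\in S}w_j$. We use the following facts.

\begin{enumerate}
\item[(F1)] If $\E e^{\lambda V_b}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\ge0$ and $b=1,\dots,m$, then $\E\max(0,V_1,\dots,V_m)\le\sigma\sqrt{2\ln(m+1)}$. No independence is needed.
\item[(F2)] Let $Z$ count the marked items among $s\ge1$ items drawn without replacement, and let $\mu=\E Z$. The moment generating function of $Z$ is at most that of the corresponding binomial variable \cite{Hoeffding}. Hence $\Pr[|Z-\mu|\ge H]\le2e^{-2H^2/s}$, and $\E e^{\lambda(\mu-Z)}\le e^{\mu\lambda^2/2}$ for $\lambda\ge0$.
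\item[(F3)] Let $Z_1,\dots,Z_k$ count the marked items in uniformly random disjoint subsets of prescribed sizes. These variables are negatively associated \cite{JP}. In particular, $\E\prod_l\phi(Z_l)\le\prod_l\E\phi(Z_l)$ for every nonnegative nonincreasing function $\phi$.
\item[(F4)] Let $C_1,\dots,C_q$ be closed subsets of the simplex of probability vectors in $\mathbb{R}^q$. If every $\lambda$ in the simplex belongs to some $C_a$ with $\lambda_a>0$, then the sets have a common point \cite{KKM}.
\end{enumerate}

\subsection{Proofs for Section \ref{sec:upper}}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Write $I=I(f)$, so that $n+1=IT$. After exchanging the labels if necessary, $f(X)=\lfloor|X|/T\rfloor\bmod2$. Fix a set $S$ of $s=\lfloor n/(2T)\rfloor\le I/2$ coordinates. Put $w_j=1-2T$ for $j\in S$ and $w_j=1$ otherwise. Then $w\cdot X=|X|-2T|X\cap S|$, so
\begin{equation}
\label{eq:fold}
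f(X)=\lfloor w\cdot X/T\rfloor\bmod2 .
\end{equation}
Let $H=\lceil\frac12\sqrt{I\ln(2/\eps)}\,\rceil$. For each integer $i$ with $-2H\le i\le2H+1$, take the anchor
\[
a_i=\frac{c_i\,w}{\|w\|^2},\qquad c_i=iT+\frac{T-1}{2},
\]
with label $i\bmod2$. There are $4H+2\le2\sqrt{I\ln(2/\eps)}+6$ anchors, and
\[
\|X-a_i\|^2=\|X\|^2+\frac{(c_i-w\cdot X)^2-(w\cdot X)^2}{\|w\|^2}.
\]
An integer in $[iT,(i+1)T-1]$ is strictly closer to $c_i$ than to any other $c_{i'}$. By \eqref{eq:fold}, the anchor set is therefore correct whenever $-2HT\le w\cdot X<2(H+1)T$.

On layer $t$, the mean of $w\cdot X$ is $(t/n)(n-2Ts)\in[0,2T)$. An error thus requires $|X\cap S|$ to differ from its mean by at least $H$. This is impossible if $s=0$. Otherwise $|X\cap S|$ is distributed as the number of marked items in $s$ draws without replacement. By (F2), the probability is at most $2e^{-4H^2/I}\le\eps$.

Since $|w\cdot X|\le n$, anchors with $|i|>I$ are never nearest and can be discarded. The remaining entries are ratios of integers of magnitude $O(n^2)$, so the resolution is $O(\log n)$.
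\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diagonal}]
For such anchors, each inequality defining a cell depends only on $|X|$. Each cell is therefore a run of consecutive layers. With at most $m$ anchors, this gives $\sum_t\sum_a\ex_t(K_a)\le m-1$. Now sum \eqref{eq:need} over the $I(f)-1$ transitions.
\end{proof}

\subsection{Proofs for Section \ref{sec:lower}}

Fix an order of the inequalities of a polytope $K$. For $X\notin K$, let $A(X)$ be the set of coordinates that have negative weight in the first inequality violated by $X$. For $X\in K$, put $A(X)=\emptyset$. We claim that for $j\notin X$,
\begin{equation}
\label{eq:first}
\mathbf 1[X\notin K,\ X+e_j\in K]\le\mathbf 1[j\in A(X)]-\mathbf 1[j\in A(X+e_j)].
\end{equation}
Suppose that $j\in A(X+e_j)$. The first inequality violated by $X+e_j$ has $w_j<0$, so $X$ violates it too. Any earlier inequality violated by $X$ is satisfied by $X+e_j$, so it also has $w_j<0$. Hence $j\in A(X)$, and the right side of \eqref{eq:first} is never negative. If the left side is $1$, then $A(X+e_j)=\emptyset$ and every inequality violated by $X$ has $w_j<0$. The right side is then $1$, which proves the claim.

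The next lemma is Kane's theorem \cite{Kane}. We derive it from \eqref{eq:first} to fix the constant.

\begin{lemma}[\cite{Kane}]
\label{lem:kane}
Let $K\subseteq\{0,1\}^k$ be an $m$-polytope, and let $(z,z+e_l)$ be a uniformly random edge of the cube. Then $\Pr[z\in K,\ z+e_l\notin K]\le\sqrt{8\ln(m+1)/k}$.
\end{lemma}

\begin{proof}
By complementing all variables, it suffices to bound $\Pr[z\notin K,\ z+e_l\in K]$. Let $Z$ be uniform on the cube. By \eqref{eq:first}, this probability is at most $\frac2k\,\E\sum_{l\in A(Z)}(1-2Z_l)$. The set $A(Z)$ is empty or is one of at most $m$ fixed sets. By (F1), the expectation is at most $\sqrt{2k\ln(m+1)}$.
\end{proof}

In the rest of this subsection, $\ell=\ln(m+1)$.

\begin{proof}[Proof of Lemma \ref{lem:few}]
Let $\E_t$ denote the average over layer $t$, and define
\[
\alpha_t=\E_t\frac{|A(X)|}{n},\qquad
D_t=\E_t\left[\frac{t\,|A(X)|}{n}-|A(X)\cap X|\right].
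\]
The set $A(X)$ is empty or is one of at most $m$ fixed sets of size at most $\rho n$. Thus (F1) and (F2) give $D_t\le\sqrt{2\rho t\ell}$.

Let $\en_t(K)=\Pr[X\notin K,\ X+e_j\in K]$, with $(X,j)$ chosen as for $\ex_t$. Given $X+e_j$, the coordinate $j$ is uniform in its support. Averaging \eqref{eq:first} yields
\begin{align*}
\en_t(K)&\le\frac{\E_t|A(X)\setminus X|}{n-t}-\frac{\E_{t+1}|A(X)\cap X|}{t+1}\\
&=\alpha_t-\alpha_{t+1}+\frac{D_t}{n-t}+\frac{D_{t+1}}{t+1}
\;\le\;\alpha_t-\alpha_{t+1}+\sqrt{\frac{8\rho\ell}{t+1}},
\end{align*}
where the last step uses $n-t\ge t+1$.

If $p_t$ is the fraction of layer $t$ in $K$, then $\ex_t(K)-\en_t(K)=p_t-p_{t+1}$. Sum over $u\le t\le v$. The terms in $\alpha_t$ and in $p_t$ telescope, and each of these two sums is at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:many}]
We may assume that $k>4096\ell$, since otherwise the bound is trivial. The plan is to replace the step from $X$ to $X+e_j$ by an exchange of two blocks within layer $t$.

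Choose $(X,j)$ as in the definition of $\ex_t$. Choose uniformly random disjoint sets $B_1,\dots,B_k\subseteq X$ of size $g$. Independently, choose uniformly random disjoint sets $C_1,\dots,C_k$ of size $g-1$ outside $X\cup\{j\}$. The assumptions on $t$ leave enough room for these sets. Without conditioning on $(X,j)$, they form a uniformly random tuple of disjoint sets of the given sizes.

\textbf{Step 1: The smaller block is often at least as heavy.}
Fix an inequality of $K$ with weights $w$. Put
\[
\xi_l=\mathbf 1[w(C_l)\ge w(B_l)],\qquad \pi_w=\E[\xi_1\mid X,j].
\]
Condition on the unions $U_l=B_l\cup C_l$ only. Their splittings into $B_l$ and $C_l$ are independent and uniform. Suppose that $U_l$ contains a coordinate of negative weight, and fix one such coordinate $i$. It lies in $B_l$ with probability $g/(2g-1)\ge1/2$. Given this, the sets $C_l$ and $B_l\setminus\{i\}$ are exchangeable. So with conditional probability at least $1/2$,
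\[
w(C_l)\ge w(B_l\setminus\{i\})\ge w(B_l).
\]
Let $\eta_l$ indicate that $U_l$ contains a coordinate of negative weight. We have shown that $\Pr[\xi_l=1\mid U_1,\dots,U_k]\ge\eta_l/4$. Also $\E\eta_l\ge1-(1-1/g)^{g}\ge1-1/e$.

By symmetry, $k\pi_w=\E[\sum_l\xi_l\mid X,j]$. Jensen's inequality and (F3) give
\[
\E e^{-k\pi_w}\le\E e^{-\sum_l\xi_l}
\le\E\prod_{l=1}^k\Big(1-\frac{1-1/e}{4}\,\eta_l\Big)
\le\Big(1-\frac{(1-1/e)^2}{4}\Big)^k\le e^{-k/11}.
\]
Thus $\Pr[\pi_w<1/22]\le e^{-k/22}$. Except with probability $me^{-k/22}$, every inequality of $K$ has $\pi_w\ge1/22$.

\textbf{Step 2: An upward exit gives an exit within the layer.}
Let $Y=(X\setminus B_1)\cup C_1\cup\{j\}$. Suppose that $X\in K$ and $X+e_j\notin K$, and take the first inequality violated by $X+e_j$. This choice depends only on $(X,j)$. If its weights satisfy $w(C_1)\ge w(B_1)$, then $Y$ violates it as well. By Step 1,
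\begin{equation}
\label{eq:swap}
\Pr[X\in K,\ Y\notin K]\ge\frac1{22}\big(\ex_t(K)-me^{-k/22}\big).
\end{equation}

\textbf{Step 3: Exits within the layer are rare.}
We use a version of Peres's blocking argument \cite{Peres}. The pair $(X,Y)$ is uniform among the pairs in layer $t$ with $|X\setminus Y|=g$. It can also be generated as follows. Choose uniformly random disjoint sets $G$ and $G_l^0,G_l^1$ for $1\le l\le k$, where $|G|=t-gk$ and $|G_l^0|=|G_l^1|=g$. This is possible because $t+gk\le n$. Define
\[
\phi(z)=G\cup G_1^{z_1}\cup\dots\cup G_k^{z_k},\qquad z\in\{0,1\}^k,
\]
and apply $\phi$ to a uniformly random edge of $\{0,1\}^k$. The map $\phi$ is affine, so $\phi^{-1}(K)$ is an $m$-polytope. By Lemma \ref{lem:kane}, the left side of \eqref{eq:swap} is at most $\sqrt{8\ell/k}$.

Finally, $k>4096\ell$ and $\ell\ge1$ imply $me^{-k/22}\le e^{-k/23}\le\sqrt{\ell/k}$. Therefore $\ex_t(K)\le(22\sqrt8+1)\sqrt{\ell/k}\le64\sqrt{\ell/k}$.
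\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:window}]
Let $r$ be the number of transitions in $[u,v]$, and let $s=v-u+1$. Put
\begin{equation}
\label{eq:k}
k=\lceil2^{14}m^2\ell/\delta^2\rceil\le2^{15}m^2\ell/\delta^2,
\qquad\text{so that}\qquad 64m\sqrt{\ell/k}\le\delta/2 .
\end{equation}
If $u<k$, then $r\le s\le ks/u$ and we are done. Otherwise let $g=\lfloor u/k\rfloor\ge u/(2k)$.

Fix an anchor set, and write each cell as $K_a=K_a'\cap K_a''$. Here $K_a'$ is defined by the inequalities with fewer than $n/g$ negative weights, and $K_a''$ by the others. Then $\ex_t(K_a)\le\ex_t(K_a')+\ex_t(K_a'')$.

Lemma \ref{lem:many} and \eqref{eq:k} give $\sum_a\ex_t(K_a'')\le\delta/2$ for every $t\in[u,v]$. Lemma \ref{lem:few}, with $\rho=1/g\le2k/u$, gives
\[
\sum_{t=u}^v\ex_t(K_a')\le2+\frac{4s\sqrt{k\ell}}{u}.
\]
These bounds hold for every anchor set in the representation. Summing \eqref{eq:need} over the $r$ transitions, we obtain
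\[
\delta r\le\frac{\delta r}{2}+m\Big(2+\frac{4s\sqrt{k\ell}}{u}\Big).
\]
The claim follows because $\sqrt{k\ell}\le2^8m\ell/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $m=NN_\eps(f)$. By \eqref{eq:need} and Theorem \ref{th:ksb}, $2\le m\le I$, so $\ell=O(\log I)$. Reflect the inputs and anchors through the center of the cube. This sends a transition $t$ to $n-1-t$. We may therefore assume that at least $(I-1)/2$ transitions satisfy $t\le(n-1)/2$. Let $r$ be their number.

The integers in $[1,(n-1)/2]$ can be covered by at most $\log n$ ranges $[u,v]$ with $v-u+1\le u$ and $v\le(n-1)/2$. Proposition \ref{prop:window} gives $r\le1+2^{16}m^2\ell\,(\log n)/\delta^2$. This proves the first bound.

For the second bound, take $k$ as in \eqref{eq:k}. At each layer $t$ with $k\le t\le(n-1)/2$, split the inequalities of the cells as before, now with $g=\lfloor t/k\rfloor$. Those with at least $n/g$ negative weights contribute at most $\delta/2$ to $\sum_a\ex_t(K_a)$. Treat the remaining inequalities one at a time.

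A halfspace $H$ with exactly $\rho n$ negative weights is among the remaining ones only if $\rho<1/g\le2k/t$. Apply Lemma \ref{lem:few} to the $1$-polytope $H$ and the layers $0\le t\le(n-1)/2$ with $\rho t<2k$. If $\rho>0$, there are at most $3k/\rho$ such layers, and $\sum_{i=1}^Ni^{-1/2}\le2\sqrt N$. Hence the sum of $\ex_t(H)$ over these layers is at most $2+9\sqrt k$. If $\rho=0$, the sum is at most $2$.

The cells have at most $m^2$ inequalities in total. Summing \eqref{eq:need} over the transitions with $k\le t\le(n-1)/2$ gives
\[
\frac{\delta}{2}(r-k)\le m^2\big(2+9\sqrt k\big).
\]
Thus $I=O(m^3\sqrt\ell/\delta^2)$, which is the second bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:periodic}]
We may assume that $I$ is large. The transitions are $T-1,2T-1,\dots,(I-1)T-1$, and $\Omega(I)$ of them lie between $u=\lceil n/4\rceil$ and $v=\lfloor(n-1)/2\rfloor$. With $m=NN_\eps(f)\le I$, Proposition \ref{prop:window} gives $I=O(m^2(\log I)/\delta^2)$.
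\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:narrow}]
Let $m=NN_\eps(f)\le I$. Proposition \ref{prop:window} gives
\[
I-1\le\frac{4m}{\delta}+2^{17}\,\frac{m}{\delta^2}\cdot\frac{sI\ln(I+1)}{n}=O(m/\delta^2).\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:further}}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Split the variables into $\kappa$ groups of sizes $d_i\ge\lfloor d/\kappa\rfloor$. Write $z=(z^1,\dots,z^\kappa)$, and write the affine functions as $L_a(z)=c_a+\sum_iw_a^i\cdot z^i$. Cover their indices by nonempty sets $Q_1,\dots,Q_\kappa$ of size at most $q$.

A \textit{trap} for group $i$ is a set $S\subseteq\{0,1\}^{d_i}$ of at most $2q$ points, together with a function $\psi:S\to\mathbb{R}$, that has the following property. For every $a\in Q_i$, the maximum of $w_a^i\cdot y-\psi(y)$ over $y\in S$ is attained at two points of opposite parity.

\textbf{Step 1: Each group has many disjoint traps.}
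Let $F$ contain less than a quarter of $\{0,1\}^{d_i}$. For a probability vector $\lambda$ indexed by $Q_i$, put
\[
M_\lambda(y)=\max_{a\in Q_i}\lambda_ae^{w_a^i\cdot y}.
\]
Let $C_a$ be the set of $\lambda$ for which $a$ attains this maximum at both ends of some edge disjoint from $F$. This is a closed set.

For any $\lambda$, the functions $\ln\lambda_a+w_a^i\cdot y$ with $\lambda_a>0$ divide the cube into at most $q$ cells according to the first maximizer. Each cell is a $q$-polytope. By Lemma \ref{lem:kane}, a random edge joins different cells with probability at most $q\sqrt{8\ln(q+1)/d_i}\le1/2$. It meets $F$ with probability less than $1/2$. Hence some edge avoids $F$ and lies in one cell, so $\lambda\in C_a$ for some $a$ with $\lambda_a>0$.

By (F4), some $\lambda$ lies in every $C_a$. All entries of this $\lambda$ are positive, since $M_\lambda>0$. Choose one witnessing edge for each $a$, let $S$ be their union, and put $\psi=\ln M_\lambda$. Then $w_a^i\cdot y-\psi(y)\le-\ln\lambda_a$, with equality at both ends of the edge chosen for $a$. So $S$ is a trap disjoint from $F$.

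Repeat this with $F$ equal to the union of the traps already found, until that union contains a quarter of the cube. We obtain at least $2^{d_i}/(8q)$ disjoint traps for group $i$.

\textbf{Step 2: Every product of traps contains an error.}
We use a maximization in the style of Bang's lemma \cite{Bang}. Choose a trap $(S_i,\psi_i)$ for each group. Maximize
\[
L_a(z)-\sum_i\psi_i(z^i)
\]
over all $a$ and all $z\in S_1\times\dots\times S_\kappa$. Let $(a,z)$ be a maximizer, and choose $i$ with $a\in Q_i$. Replacing $z^i$ by either of the two points provided by the trap again gives a maximizer. The subtracted term does not depend on $a$. Hence $L_a$ is a largest affine function at two points of opposite parity, and its label is wrong at one of them.

The products of the traps from Step 1 are pairwise disjoint, and there are at least $2^d(8q)^{-\kappa}$ of them. This proves the lemma.
\end{proof}

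\begin{proof}[Proof of Theorem \ref{th:small}]
Put $m=NN_\eps(f)$, $b=\log(1/\eps)\in[1,I]$, $h=\log(2I/b)\ge1$, and $\kappa=\lfloor b/(100h)\rfloor$. We must show that $m=\Omega(\sqrt{Ib}/h)$.

If $\kappa=0$, then $b<100h\le100\log(2I)$, so $h=\Omega(\log I)$. In this case $\sqrt{Ib}/h\le10\sqrt{I/h}=O(\sqrt{I/\log I})$, and Corollary \ref{cor:periodic} applies.

Now let $\kappa\ge1$, so that $b/(200h)\le\kappa\le I/100$. We may assume that $m\le\sqrt{Ib}$. Put $d=I-1$. Map $z\in\{0,1\}^d$ to the input with $T$ copies of each $z_i$ followed by $T-1$ zeros. On these inputs, $f$ is PARITY or its complement. By averaging, some anchor set is incorrect for at most an $\eps$ fraction of the vectors $z$.

The number $q=\lceil m/\kappa\rceil$ satisfies $q\le200h\sqrt{I/b}+1\le201h2^{h/2}$. Hence $8q<2^{13h}$ and $(8q)^{\kappa}<2^b=1/\eps$. The conclusion of Lemma \ref{lem:product} therefore fails, and so
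\[
\lfloor d/\kappa\rfloor<32q^2\ln(q+1).
\]
The left side is at least $50$, which forces $q\ge2$ and thus $q\le2m/\kappa$. The left side is also at least $I/(4\kappa)$, and $\ln(q+1)\le13h$. It follows that $m^2=\Omega(I\kappa/h)=\Omega(Ib/h^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
Let $d=\lfloor\log(n+1)\rfloor$ and $M=2^d>n/2$. Map $z\in\{0,1\}^d$ to the input $X(z)$ with $2^{i-1}$ copies of $z_i$ for each $i$, padded with zeros. The inputs $X(z)$ lie in distinct layers. For a uniformly random symmetric $f$, the function $\tilde f(z)=f(X(z))$ is therefore uniformly random on $\{0,1\}^d$.

Suppose that $NN_\eps(f)\le m\le n$. By averaging, some $m$ labeled affine functions of $z$ are correct for $\tilde f$ on at least $(1-\eps)M$ points. A small perturbation removes all ties and preserves correctness at these points.

The order of the affine functions at every point is determined by the region containing their coefficients in an arrangement of at most $Mm^2$ hyperplanes in $\mathbb{R}^{m(d+1)}$. Including the choice of labels, they can thus compute at most
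\[
2^m(Mm^2+1)^{m(d+1)}=e^{O(m\log^2n)}
\]
Boolean functions. By Hoeffding's inequality, each of these agrees with $\tilde f$ on at least $(1-\eps)M$ points with probability at most $e^{-\delta^2M/2}$. A union bound, with $m=\lfloor c\,\delta^2n/\log^2n\rfloor$ for a sufficiently small constant $c>0$, completes the proof.
\end{proof}

\end{document}
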